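# LEARNING ALMOST EVERY STATIONARY LINEAR GAME WITH ONE CONTRARIAN

Claude

*Autonomous unpublished manuscript*

## Abstract

In Jordan's decentralized learning process, adjustment coefficients are drawn from the whole real line, so some players may have to move away from their best responses. This paper asks how many such contrarians are needed. With constant coefficients, there is an open set of $N$-player linear games which need $N-1$. If the coefficients follow a periodic timetable, then one contrarian suffices in almost every game, and any player can take that role. Some games do need one. However, none is needed in almost every game in which the reaction coefficients of some pair of players have a product below $-1$. None is needed, with probability exponentially close to one, when the reaction coefficients are independent normal variables with mean zero and variance $g^2/N$, $g>1$. A self-stabilizing process finds a suitable timetable, whenever one exists, without knowledge of the game.

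## 1. Introduction

Theories of adaptive behavior usually suppose that a player who revises a strategy moves it toward a best response. Adjustment of this kind converges only under stability conditions on the game. Jordan (1990) dispensed with such conditions in an $N$-person linear game by letting the players redraw their adjustment coefficients whenever a convergence test fails. The price is that a coefficient may be negative. A player who draws one must deliberately enlarge his own error. We will call such a player a *contrarian*, and ask how many contrarians learning requires.

Let $B$ be the matrix of reaction coefficients. Two obstacles suggest that contrarians are hard to avoid.

**The determinant:** If $\det(I-B)<0$, the equilibrium is unstable for all positive constant coefficients.

**The number of unstable roots:** In a large random game with strong interactions, a fixed fraction of the characteristic roots is unstable (May (1972)). When $B$ is symmetric and the coefficients are constant, each unstable root requires its own contrarian.

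We show that neither obstacle is decisive when the players take turns according to a fixed timetable. In almost every game, one contrarian can stabilize all the unstable roots at once. Moreover, the contrarian's work can be done by two ordinary players whose alternating best responses form an explosive cobweb. Thus, outside a null set of games, a local instability of the right kind makes the entire game stabilizable, whatever the sign of its determinant. A symmetry argument shows that strongly interacting Gaussian games almost always contain a coalitional version of this cobweb.

The starting point in the literature is the theorem of Fisher and Fuller (1958) and Ballantine (1970), which gives positive constant coefficients when $I-B$ has a complete nested sequence of positive principal minors. Our cobweb criterion places no sign condition on the game outside one subgame. Chazan and Miranker (1969) characterize the linear iterations that converge under every asynchronous schedule, and Asarin et al. (1992) study how desynchronization can create or destroy stability. Time-varying gains are a familiar remedy in control theory (Anderson and Moore (1981), Brockett (1999), Moreau and Aeyels (2004)), where their signs are unrestricted. The limiting operation in our Lemma A.3 is an instance of a device of Jurdjevic and Kupka (1981).

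For finite games, Johnston et al. (2023) show that in almost all generic games with many players and a pure equilibrium, best-response paths lead to equilibrium. For large random linear systems, Gibbs et al. (2018) find that random positive speeds have essentially no effect on stability, while Duthie (2020) finds numerically that varying the speeds can stabilize systems of moderate size. I know of no earlier result on the least number of contrarians under time-varying coefficients.

The results below are existence theorems. The timetables may be long and finely tuned, and no claim is made about the speed of learning.

Section 2 defines timetables and a learning process which searches among them (Theorem 2.1). Section 3 describes games which need contrarians. Section 4 shows that one is enough (Theorem 4.1), and Section 5 gives the cobweb criterion (Theorem 5.1). Random games are treated in Section 6, and Section 7 lists some open problems. All proofs are in the appendix.

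## 2. Timetables

There are $N\ge 2$ players. In period $t$, player $i$ observes a shock $\varepsilon^i_t$, chooses a real number $s^i_t$, and receives $-(s^i_t-a^i-b^is_t-\varepsilon^i_t)^2$. Here $b^i=(b^i_j)_j$ is row $i$ of a matrix $B$ with zero diagonal. The shocks are i.i.d. over time, with zero mean and finite variance. Write $M=I-B$. If $M$ is nonsingular, the equilibrium is $s^i_t=\sigma^{*i}+\varepsilon^i_t$, where $\sigma^*=M^{-1}a$.

Let a bar denote the average over periods $1,\dots,t$. Jordan's decentralized rule is

$$(2.1)\qquad s^i_t=\sigma^i_t+\varepsilon^i_t,\qquad \sigma^i_{t+1}=\bar\sigma^i_t+\alpha^i_{t+1}\,(a^i+b^i\bar s_t-\bar\sigma^i_t).$$

If $\alpha^i=1$, player $i$ responds optimally to the empirical mean, as in fictitious play. If $\alpha^i=0$, he repeats his own average. If $\alpha^i<0$, he acts as a contrarian. Let $x_t=\bar\sigma_t-\sigma^*$ and let $A_t$ be the diagonal matrix of coefficients. Then

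$$(2.2)\qquad x_{t+1}=x_t-(t+1)^{-1}A_{t+1}(Mx_t-B\bar\varepsilon_t).$$

On the clock $\tau=\log t$, the associated differential equation is

$$(2.3)\qquad \dot x=-A(\tau)Mx.$$

We call $(Mx)_i$ the *error* of player $i$. If player $i$ alone is active for a time $\tau$, with coefficient $\pm1$, the effect on $x$ is the *move*

$$(2.4)\qquad T_i(u)x=x-u\,(Mx)_i\,e_i,\qquad u=1-e^{\mp\tau},$$

where $e_i$ is the $i$th unit vector. An ordinary move has $0\le u<1$ and covers the fraction $u$ of the distance to the best response. A contrarian move has $u<0$.

Let $C$ be a set of players. A *timetable for $C$* is a finite list of phases, each consisting of a player, a positive rational duration, and a coefficient. The coefficient is $+1$, except that members of $C$ may also be assigned $-1$. Every player has at least one phase. The game is *stabilizable with contrarians $C$* if, for some timetable for $C$, the product of the corresponding moves has spectral radius less than one. This implies that $M$ is nonsingular, since every move fixes the kernel of $M$.

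Nothing is lost by moving one player at a time. For any piecewise continuous $A(\tau)$ with the permitted signs, the transition matrices of (2.3) are limits of products of permitted moves. Hence, if such a path sends every solution of (2.3) to zero, the game is stabilizable.

The next process follows Jordan's method of self-stabilization, with timetables in place of constant coefficients.

**The Timetable Process:** Fix $C$, and fix a sequence in which every timetable for $C$ occurs infinitely often. Choose $\sigma_1,\sigma_2$ arbitrarily and adopt the first timetable at date $T=2$. A timetable adopted at date $T$ is repeated periodically on the clock $\log(t/T)$. It determines $A_{t+1}$ in (2.1), with coefficient zero for inactive players. It is retained as long as

$$(2.5)\qquad \|\bar s_t-\bar s_{t'}\|\le T(1+\|\bar s_T\|)/\log t'\quad\text{for all }T\le t'\le t.$$

At the first date $t$ at which (2.5) fails, the next timetable is adopted, with $T=t$.

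Each player uses only his own characteristics and the public history.

**Theorem 2.1:** If the game is stabilizable with contrarians $C$, then under the Timetable Process, $\sigma_t\to\sigma^*$ with probability one.

## 3. Games Which Need Contrarians

We begin with constant coefficients. A diagonal matrix $A$ is *stabilizing* if all roots of $-AM$ have negative real parts. For symmetric $B$, the count below is a standard fact about inertia. The proposition adds that it survives perturbation.

**Proposition 3.1:** Let $B^0$ be symmetric. Suppose that $I-B^0$ has $\nu$ negative roots and that all its principal minors are nonzero. Then for every $B$ near $B^0$, every stabilizing diagonal matrix has exactly $\nu$ negative entries.

If $b^i_j=-2$ for all $i\ne j$, the hypotheses hold with $\nu=N-1$. Thus on an open set of games, all players but one must be contrarians.

Timetables cannot always reduce the number to zero, for two familiar reasons.

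**Proposition 3.2:** The game is not stabilizable without contrarians if either (a) $B$ is symmetric and $M$ is not positive definite, or (b) $B$ is nonnegative and has spectral radius at least one.

Case (b) includes an open set of games.

## 4. One Contrarian

Say that $B$ is in *general position* if every square submatrix of $M$ is nonsingular. Each minor of $M$ is a nonzero polynomial in the off-diagonal entries of $B$, so almost every $B$ is in general position.

**Theorem 4.1:** Suppose that $M$ is nonsingular and that $b^1_jb^j_1\notin\{0,1\}$ for every $j\neq1$. Then the game is stabilizable with player 1 as the only contrarian.

In general position, the hypotheses hold whichever player is labeled 1. By Theorem 2.1, a single process therefore converges in almost every game, although $N-1$ of the players do nothing but alternate between fictitious play and repeating their own averages. By Proposition 3.2, the number one is best possible.

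The idea is as follows. The contrarian magnifies his error until it dominates everyone else's best response. A very small step toward that best response then displaces another player by any desired amount, after which the contrarian withdraws. The direction of the displacement is set by the sign of the contrarian's error, which he cannot reverse by himself. The main step is to arrange for the other players to reverse it. In this way any one initial state can be carried to equilibrium. Doing so lowers the rank of the product of moves, so at most $N$ rounds dispose of all initial states together.

## 5. No Contrarians

For a set $S$ of players, the *subgame* $S$ is the game with the principal submatrix $M_S$. Suppose that $M_S$ is nonsingular, and let $R$ be the set of remaining players. When the members of $S$ have zero errors, the errors of the others are $Kx_R$, where

$$(5.1)\qquad K=M_R-M_{RS}M_S^{-1}M_{SR}.$$

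For $k\in R$, define the *loop gain*

$$(5.2)\qquad \xi(k,S)=B_{kS}M_S^{-1}B_{Sk}=1-K_{kk}.$$

This is the slope of $k$'s best response with respect to his own strategy, once the members of $S$ have reacted to it. If $\xi(k,S)<-1$, alternating responses by $k$ and $S$ produce an explosive cobweb.

**Theorem 5.1:** Suppose that $M$ is nonsingular, that the subgame $S$ is stabilizable without contrarians, and that $\xi(k,S)<-1$ for some $k\notin S$. Suppose also that $K_{jk}K_{kj}\neq0$ for all $j\notin S\cup\{k\}$. Then the whole game is stabilizable without contrarians. In particular, this conclusion holds if $B$ is in general position and $b^i_kb^k_i<-1$ for one pair $i,k$.

For example, let

$$B=\begin{pmatrix}0&2&1\\-1&0&2\\3&1&0\end{pmatrix}.$$

Then $\det M=-13$, so no positive constant coefficients are stabilizing. Let player 1 respond fully at the start and after each move by another player. The errors of players 2 and 3 are then $3x_2-x_3$ and $-7x_2-2x_3$. The move $T_2(1/3)$ makes $(x_2,x_3)$ a multiple of $(1,3)$, and $T_3(1/13)$ takes $(1,3)$ to $(1,4)$. Four full responses by player 2 produce the cobweb

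$$(2,4),\quad(0,4),\quad(4,4),\quad(-4,4).$$

Now $T_3(1/5)$ gives $(-4,0)$ and $T_2(1/3)$ gives $(0,0)$. The product of these seventeen moves is the zero matrix, so any timetable which approximates them closely enough stabilizes the game.

## 6. Large Random Games

Suppose that the off-diagonal entries of $B$ are independent normal variables with mean zero and variance $g^2/N$. For large $N$, the choice $A=I$ is stabilizing if $g<1$ and is not if $g>1$. This is May's threshold. The next theorem shows that ordinary players can learn the equilibrium beyond it.

**Theorem 6.1:** (a) Suppose that the rows of $B$ are independent, and that the off-diagonal part of each row has a density which is symmetric about the origin. Then the game is stabilizable without contrarians with probability at least $1/2$.

(b) In the normal model with $g>1$, there is some $c=c(g)>0$ such that this probability is at least $1-e^{-cN}$ for all large $N$.

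The proof builds a stabilizable subgame one player at a time. A player can be added if his loop gain is less than one. By symmetry, a loop gain above $1$, which blocks this step, is exactly as likely as a loop gain below $-1$, which settles the whole game by Theorem 5.1.

By Proposition 3.2(a), a large symmetric normal game with $g>1/2$ needs a contrarian with probability tending to one. When interactions are strong enough, any fixed amount of asymmetry removes this need.

**Theorem 6.2:** Let the pairs $(b^i_j,b^j_i)$, $i<j$, be independent and jointly normal, with zero means, variances $g^2/N$, and correlation $\phi\in(-1,1)$. There is some $g_0(\phi)$ such that, for each $g>g_0(\phi)$, the game is stabilizable without contrarians with probability tending to one as $N\to\infty$.

## 7. Open Problems

**An exact criterion:** Proposition 3.2 and Theorem 5.1 do not cover all games. Is there a finite test which decides whether a game in general position needs a contrarian?

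**Constant coefficients:** In the normal model with $g>1$, is $\det M>0$ asymptotically sufficient for the existence of positive constant stabilizing coefficients? The present method does not address this.

**The remaining parameters:** Theorem 6.1(b) omits $g=1$, and Theorem 6.2 omits unstable games with $g\le g_0(\phi)$.

**Sparse games:** Theorem 4.1 requires the contrarian to interact directly with everyone. It may be enough that the interaction graph is strongly connected.

**Length:** The proofs give no bound on the duration of a stabilizing timetable. Is it polynomial in $N$ for random games?

## Appendix

**Theorem 2.1:** If the game is stabilizable with contrarians $C$, then under the Timetable Process, $\sigma_t\to\sigma^*$ with probability one.

**Proof:** By the law of the iterated logarithm, we may assume that $\|\bar\varepsilon_t\|\le t^{-1/3}$ for all large $t$.

Suppose first that the test fails only finitely often. Then $\bar s_t$ is a Cauchy sequence, so $x_t\to x$ for some $x$. By (2.2), the change in coordinate $i$ over a late phase of player $i$, of duration $\tau$, is $\mp\tau(Mx)_i+o(1)$. These changes tend to zero and every player has a phase, so $Mx=0$. Hence $x=0$, and (2.1) gives $\sigma_t\to\sigma^*$.

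Now suppose that the test fails infinitely often. Fix a timetable whose product $P$ has spectral radius less than one, and choose a norm in which $\|P\|<q<1$. This timetable is adopted at arbitrarily late dates $T$. Over a phase of player $i$, the homogeneous part of (2.2) is $T_i(u)$ with $1-u=\prod(1\mp(t+1)^{-1})$, and this product tends to $e^{\mp\tau}$ as the starting date of the phase grows.

Hence, for large $T$, the transition matrix over each full cycle has norm at most $q$. Transition matrices within a cycle are uniformly bounded, and the shocks contribute $O(t^{-1/3})$ over a cycle starting at $t$. Thus there are $c,\gamma>0$, independent of $T$, with $\gamma\le1/3$, such that

$$\|x_t\|\le c\,(1+\|x_T\|)(T/t)^\gamma$$

up to and including the date of the next failure. Since $\bar s_t=\sigma^*+x_t+\bar\varepsilon_t$, it follows that

$$\|\bar s_t-\bar s_{t'}\|\le c'(1+\|\bar s_T\|)(T/t')^\gamma\qquad (T\le t'\le t).$$

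But $(T/t')^\gamma\log t'\le\log T+1/\gamma$. For large $T$, therefore, (2.5) never fails again, which is a contradiction. ∎

**Proposition 3.1:** Near a symmetric $B^0$ for which $M^0=I-B^0$ has $\nu$ negative roots and nonzero principal minors, every stabilizing diagonal matrix has $\nu$ negative entries.

**Proof:** Let $M_n\to M^0$ and let $A_n$ be stabilizing for $M_n$, with a sign pattern independent of $n$. It suffices to show that this pattern has $\nu$ negative entries. Stability means that $A_n$ is nonsingular and $\det(M_n+zA_n^{-1})\ne0$ whenever $\operatorname{Re}z\ge0$.

Pass to a subsequence along which all ratios $|\alpha^i_n/\alpha^j_n|$ converge in $[0,\infty]$. The players then fall into groups of comparable speed, ordered from fastest to slowest. Fix a group $G$. Let $F$ and $L$ be the sets of faster and slower players, and let $\lambda_n=|\alpha^i_n|$ for a fixed $i\in G$. The entries of $\lambda_nA_n^{-1}$ tend to zero on $F$, to a nonsingular diagonal matrix $D$ on $G$, and to infinity in absolute value on $L$.

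Divide each row $j\in L$ of $M_n+z\lambda_nA_n^{-1}$ by $\lambda_n/\alpha^j_n$. The determinant then converges to the nonzero polynomial

$$z^{|L|}\det M^0_F\,\det(H+zD),$$

where $H$ is the Schur complement of $M^0_F$ in $M^0_{F\cup G}$. By Hurwitz's theorem, this polynomial has no zero with $\operatorname{Re}z>0$. Also $H$ is symmetric and nonsingular. So $H+zD$, $0\le z<\infty$, is a path of nonsingular symmetric matrices, and $H$ has as many negative roots as $D$. Inertia is additive over Schur complements, so summing over the groups proves the result. ∎

**Proposition 3.2:** A contrarian is needed if (a) $B$ is symmetric and $M$ is not positive definite, or (b) $B$ is nonnegative with spectral radius at least one.

**Proof:** (a) We may assume that $M$ is nonsingular, so $x'Mx<0$ for some $x$. An ordinary move changes $x'Mx$ by $-(2u-u^2)(Mx)_i^2\le0$. Hence this $x$ cannot be brought near zero.

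(b) By the Perron-Frobenius theorem, there is a nonzero $v\ge0$ with $Bv\ge v$. Each ordinary move is a nonnegative matrix satisfying $T_i(u)v\ge v$. Hence $Pv\ge v$ for every product $P$ of ordinary moves. ∎

For the remaining results, let $\mathcal G$ be the closure of the set of finite products of permitted moves. It is closed under multiplication and contains each full response $T_i(1)$. The game is stabilizable if and only if $0\in\mathcal G$. Indeed, a product with spectral radius less than one has powers tending to zero. Conversely, a product of small norm must involve every player, and its durations can be made rational.

Call a vector *removable* if it lies in the kernel of a member of $\mathcal G$. Multiples of removable vectors are removable. So is any vector which a member of $\mathcal G$ maps to a removable vector.

**Lemma A.1:** If every vector is removable, the game is stabilizable.

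**Proof:** Let $P\in\mathcal G$ have minimal rank. If $Px\ne0$ for some $x$, choose $Q\in\mathcal G$ with $QPx=0$. Then $QP$ has smaller rank than $P$. Hence $P=0$. ∎

When $M_S$ is nonsingular, let $H_S=\{x:(Mx)_i=0\text{ for all }i\in S\}$. Let $\Pi_S$ be the projection onto $H_S$ which changes only the coordinates in $S$. We identify $x\in H_S$ with $x_R$.

**Lemma A.2:** Suppose that the subgame $S$ is stabilizable without contrarians. Then $\Pi_S\in\mathcal G$, and for $j\in R$ the map $\Pi_ST_j(u)$ acts on $H_S$ as the *reduced move*

$$(A.1)\qquad x_R\mapsto x_R-u\,(Kx_R)_j\,e_j.$$

If $\xi(k,S)<1$, then the subgame $S\cup\{k\}$ is stabilizable without contrarians.

**Proof:** Let $P$ be a product of moves which stabilizes the subgame. In the whole game, $P$ fixes $H_S$ pointwise. It preserves the complementary subspace spanned by $\{e_i:i\in S\}$ and has spectral radius less than one there. Hence $P^n\to\Pi_S$. Formula (A.1) follows from (5.1).

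In the subgame $S\cup\{k\}$, the space $H_S$ is a line, on which (A.1) is multiplication by $1-uK_{kk}$. If $K_{kk}>0$, this number lies in $(0,1)$ for small $u>0$, so $(\Pi_ST_k(u))^n\Pi_S\to0$. ∎

We allow $S=\emptyset$, in which case $K=M$ and $\xi(k,S)=0$. Fix $k\in R$ with $K_{kk}\neq0$. On $H_S$ use the coordinates $(\rho,y)$, where $\rho=(Kx_R)_k$ is the error of $k$ and $y=(x_j)_{j\in R\setminus\{k\}}$. A reduced move by $k$ multiplies $\rho$ by $1-uK_{kk}$ and leaves $y$ unchanged.

Call a linear map of $H_S$ *available* if its composition with $\Pi_S$ belongs to $\mathcal G$. Products and limits of available maps are available.

**Lemma A.3:** Let $S$ be as in Lemma A.2. Suppose that $(\rho,y)\mapsto(\lambda\rho,y)$ is available for all $\lambda>0$. Then for each $j\in R\setminus\{k\}$ and $c\ge0$, the map

$$(A.2)\qquad (\rho,y)\mapsto\big(\rho,\;y-c\,(K_{jk}/K_{kk})\,\rho\,e_j\big)$$

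is available. If the hypothesis holds for all real $\lambda$, then (A.2) is available for all real $c$.

**Proof:** The error of $j$ has the form $\ell(y)+(K_{jk}/K_{kk})\rho$, with $\ell$ linear. Let $c\geq0$ and $|\lambda|>c$. Multiply $\rho$ by $\lambda$, make the reduced move of $j$ with $u=c/|\lambda|$, and multiply $\rho$ by $1/\lambda$. Only $y_j$ and $\rho$ change, and their new values are

$$y_j'=y_j-\frac{c}{|\lambda|}\Big(\ell(y)+\frac{K_{jk}}{K_{kk}}\lambda\rho\Big),\qquad \rho'=\rho+\frac{K_{kj}(y_j'-y_j)}{\lambda}.$$

Letting $\lambda\to+\infty$ gives (A.2). Letting $\lambda\to-\infty$ gives (A.2) with $-c$ in place of $c$. ∎

**Theorem 4.1:** If $M$ is nonsingular and $b^1_jb^j_1\notin\{0,1\}$ for all $j\ne1$, the game is stabilizable with $C=\{1\}$.

**Proof:** Changing the sign of a player's strategy preserves the moves and the hypotheses, so assume that $b^j_1>0$ for all $j\ge2$. Put $\rho=(Mx)_1$ and $y=(x_2,\dots,x_N)$, and let $K$ be the matrix (5.1) for $S=\{1\}$. Then $K$ is nonsingular, $K_{jj}=1-b^j_1b^1_j\ne0$, and the error of player $j$ is $(Ky)_j-b^j_1\rho$. The following operations belong to $\mathcal G$.

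(i) Multiply $\rho$ by any $\lambda\ge0$, leaving $y$ fixed. This is $T_1(1-\lambda)$.

(ii) Replace $y$ by $y+\rho z$, for any vector $z\ge0$, leaving $\rho$ fixed. This follows from Lemma A.3, applied with $S=\emptyset$ and $k=1$.

(iii) From a state with $\rho=0$, let player $j\ge2$ make a small move. This changes $y$ as little as we like, and the new value of $\rho$ is $u\,b^1_j(Ky)_j$.

(iv) From a state with $\rho=0$, make a reduced move (A.1), which keeps $\rho=0$. If $K_{jj}>0$, the limit of repeated small reduced moves by $j$ changes only $y_j$ and makes $(Ky)_j=0$. Call this limit the *reduced response* of $j$.

It suffices to find one strictly positive $y^0$ such that $(0,y^0)$ is removable. To see this, take any $x\neq0$. If $\rho=0$ then $Ky\ne0$, and (iii) makes $\rho\neq0$. Replacing $x$ by $-x$ if necessary, we may therefore assume that $\rho>0$. Then (ii) and (i) lead to $(0,ty^0)$ for any large $t$. So $x$ is removable, and Lemma A.1 applies.

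*Case 1: $b^1_jK_{jl}<0$ for some $j,l\ge2$.* Choose a strictly positive $y^0$ near $e_l$, so that $b^1_j(Ky^0)_j<0$. Operation (iii) produces a state with $\rho<0$ and $y$ strictly positive. Operation (ii) now takes $y$ to zero, and (i) takes $\rho$ to zero.

*Case 2: $b^1_jK_{jl}\ge0$ for all $j,l\ge2$.* If $b^1_j$ were negative, $K_{jj}$ would be positive and $b^1_jK_{jj}$ negative. Hence $b^1_j>0$ for all $j$, and $K$ is nonnegative with positive diagonal. If $K$ is diagonal, the reduced responses remove every $(0,y)$.

Otherwise $K_{kl}>0$ for some $k\ne l$. Start from a strictly positive $y^0$ and apply the reduced response of $k$. The resulting $y$ has $(Ky)_k=0$, and its coordinates other than $y_k$ are positive. Moreover,

$$(Ky)_l=(Ky^0)_l-(K_{lk}/K_{kk})(Ky^0)_k.$$

Rows $k$ and $l$ of $K$ are independent, so we can choose $y^0$ to make this nonzero. If it is positive, a small reduced move by $l$ changes $(Ky)_k$ from zero to $-uK_{kl}(Ky)_l<0$. In either case we reach a state with $\rho=0$, with $(Ky)_j<0$ for some $j$, and with every coordinate of $y$ other than $y_k$ positive.

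Since $b^1_j>0$, operation (iii) makes $\rho<0$ while keeping those coordinates positive. Operation (ii) takes them to zero, and (i) takes $\rho$ to zero. What remains is $y=y_ke_k$, which the reduced response of $k$ removes. ∎

**Theorem 5.1:** Let $M$ be nonsingular and let $S$ be stabilizable without contrarians. If $\xi(k,S)<-1$ and $K_{jk}K_{kj}\ne0$ for all $j\notin S\cup\{k\}$, the game is stabilizable without contrarians.

**Proof:** By Lemmas A.1 and A.2, it suffices to remove each nonzero $(\rho,y)\in H_S$. Reduced moves by $k$ multiply $\rho$ by any number in $[\xi(k,S),1]$. This interval contains $[-1,1]$ and a number less than $-1$, so products of such moves multiply $\rho$ by any real number. By Lemma A.3, and because $K_{jk}\neq0$, the map $(\rho,y)\mapsto(\rho,y+\rho z)$ is available for every vector $z$.

If $\rho\ne0$, take $z=-y/\rho$ and then multiply $\rho$ by zero. If $\rho=0$, some $j\neq k$ has a nonzero error, because $K$ is nonsingular. Since $K_{kj}\ne0$, a reduced move by $j$ makes $\rho\neq0$.

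In general position, the entries of $K$ are ratios of minors of $M$ and so are nonzero. The assertion about a pair is the case $S=\{i\}$. ∎

Theorem 6.1(b) uses a lower bound on determinants. Estimates of this kind are standard in proofs of the circular law. The treatment of the last rows below follows Tao and Vu (2010).

**Lemma A.4:** Let $1<\gamma_0\le\gamma_1$. There is some $c>0$ with the following property. For all large $n$ and all $\gamma\in[\gamma_0,\gamma_1]$, if $M$ is $n\times n$ with unit diagonal and independent $N(0,\gamma^2/n)$ entries elsewhere, then

$$\Pr(|\det M|\le e^{cn})\le e^{-cn}.$$

**Proof:** Choose $\beta\in(0,1/4)$ with $\gamma_0^2(1-2\beta)>1$. Let $\theta\in(0,\beta)$, to be fixed below, and put $q=\lceil\theta n\rceil$. Let $X$ consist of the first $n-q$ rows of $M$, and let $V=\det(XX')^{1/2}$. Then

$$|\det M|=V\prod_{k>n-q}d_k,$$

where $d_k$ is the distance from row $k$ to the span of the earlier rows.

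By the Cauchy-Binet formula, $V^2$ is at least the square of the leading principal minor of order $n-q$. The terms in the permutation expansion of this minor are orthogonal in $L^2$. Let $l=\lfloor\beta n\rfloor$. At least $\frac13(n-q-l)^l$ permutations move exactly $l$ indices. Hence, for large $n$,

$$(A.3)\qquad EV^2\ge\tfrac13\big(\gamma_0^2(1-2\beta)\big)^l\ge e^{10c_0n},$$

where $c_0>0$ does not depend on $\theta$.

Suppose that a subspace $W$ is independent of row $k$ and has codimension at least $j\ge2$. Projecting the row onto a $(j-1)$-dimensional subspace of $W^\perp\cap e_k^\perp$ shows that

$$(A.4)\qquad \operatorname{dist}(\text{row }k,W)^2\ge(\gamma^2/n)\,\chi^2_{j-1},$$

where, conditionally on $W$, the last factor is chi-square with $j-1$ degrees of freedom.

For $k=n-j+1$, it follows that $E[d_k^{-1/2}\mid\text{earlier rows}]\le C_0(n/j)^{1/4}$ with an absolute constant $C_0$. This also holds for $j=1$. In that case, the component of the last row along a unit normal to the earlier rows is a normal variable $Y$ with $EY^2\ge1/n$, and every normal variable satisfies $E|Y|^{-1/2}\le C_0(EY^2)^{-1/4}$ if $C_0$ is large enough. By Markov's inequality,

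$$(A.5)\qquad \Pr\Big(\prod_{k>n-q}d_k\le e^{-2c_0n}\Big)\le e^{-c_0n}C_0^q\,(n^q/q!)^{1/4}\le e^{-c_0n/2},$$

provided $\theta$ is small and $n$ is large. Fix such a $\theta$.

Put $\eta^2=c_0\theta$ and $f=\frac12\log\det(XX'+\eta^2I)$, so that $f\ge\log V$. The gradient of $f$ is $(XX'+\eta^2I)^{-1}X$, whose Frobenius norm is at most $\sqrt n/(2\eta)$. As a function of the underlying standard normal variables, $f$ therefore has Lipschitz constant $\Lambda=\gamma_1/(2\eta)$. Gaussian concentration gives

$$Ee^{2f}\le e^{2Ef+2\Lambda^2},\qquad \Pr(f\le Ef-t)\le e^{-t^2/2\Lambda^2}.$$

By (A.3), $Ef\ge5c_0n-\Lambda^2$. Hence $f>4c_0n$ except with exponentially small probability.

Finally, let $\delta_k$ be the distance from row $k$ of $X$ to the span of its other rows. Then

$$f-\log V\le\tfrac12\eta^2\operatorname{tr}(XX')^{-1}=\tfrac12\eta^2\sum_k\delta_k^{-2}.$$

By (A.4) with $j=q+1$, all the $\delta_k^2$ exceed $\theta/2$ except with exponentially small probability. In that event $f-\log V\le c_0n$. So $V>e^{3c_0n}$ except with exponentially small probability, and (A.5) completes the proof. ∎

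**Theorem 6.1:** The game is stabilizable without contrarians (a) with probability at least $1/2$ if the rows are independent with symmetric densities, and (b) with probability at least $1-e^{-cN}$, for large $N$, in the normal model with $g>1$.

**Proof:** With probability one, $B$ is in general position. Put $S_0=\emptyset$. For $k=1,\dots,N$, let $\xi_k=\xi(k,S_{k-1})$. If $|\xi_k|<1$, put $S_k=S_{k-1}\cup\{k\}$. Otherwise put $S_k=S_{k-1}$ and say that $k$ is *skipped*. By Lemma A.2, every $S_k$ is stabilizable without contrarians. By Theorem 5.1, so is the whole game if $\xi_k<-1$ for some $k$.

The variable $\xi_k$ is a linear function of row $k$ of $B$, with coefficients determined by the earlier rows. Given those rows, it is symmetric about zero, and $|\xi_k|\ne1$ almost surely. Hence, conditionally on the past and on $k$ being skipped, $\xi_k<-1$ with probability $1/2$. For each $m\geq1$, therefore,

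$$(A.6)\qquad\Pr(\text{at least }m\text{ players are skipped and no }\xi_k<-1)\le2^{-m}.$$

If nobody is skipped, $S_N$ is the whole game. Taking $m=1$ proves (a).

For (b), observe that $\det M_{S_k}=(1-\xi_k)\det M_{S_{k-1}}$ when $k$ is not skipped. By symmetry, $\det M_{S_k}$ is a positive martingale with mean one. Let $c_1$ be the constant of Lemma A.4 for $\gamma_0=(1+g)/2$ and $\gamma_1=g$. Markov's inequality gives

$$(A.7)\qquad \Pr(\det M_{S_N}>e^{c_1N/2})\le e^{-c_1N/2}.$$

Choose $\kappa\in(0,1/2)$ so small that $g^2(1-\kappa)\ge\gamma_0^2$ and that there are at most $e^{c_1N/4}$ sets $S$ with $|S|\ge(1-\kappa)N$. Lemma A.4 applies to each such $M_S$, with $\gamma^2=g^2|S|/N$. Hence, except with probability $e^{-c_1N/4}$, all these sets satisfy $|\det M_S|>e^{c_1N/2}$.

Comparison with (A.7) shows that more than $\kappa N$ players are skipped, except with exponentially small probability. Now (A.6) proves (b). ∎

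**Theorem 6.2:** In the correlated normal model with $|\phi|<1$ and $g>g_0(\phi)$, the game is stabilizable without contrarians with probability tending to one.

**Proof:** Since $B$ has a density, it is almost surely in general position. Call a player $j<N$ *eligible* if

$$(\sqrt N/g)\,(b^N_j,\,b^j_N)\in[20,22]\times[-22,-20].$$

These events are independent, and their common probability $p>0$ depends only on $\phi$. Put $g_0=(100p)^{-1/2}$ and $n=\lfloor N/(100g^2)\rfloor$. If $g>g_0$, then with probability tending to one there are at least $n$ eligible players. Let $S$ consist of the first $n$.

The choice of $S$ is independent of the interactions among players $1,\dots,N-1$. The symmetric and antisymmetric parts of $B_S$ are therefore Gaussian Wigner matrices, with entry variances $g^2(1\pm\phi)/(2N)$. The norm of such an $n\times n$ matrix with entry variance $v$ is $(2+o(1))\sqrt{nv}$ in probability. The sum of the two norms is thus at most $2\sqrt2/10+o(1)$, so $\|B_S\|\le0.3$ with probability tending to one.

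In that event all principal minors of $M_S$ are positive, and repeated use of Lemma A.2 shows that $S$ is stabilizable without contrarians. Also $\|M_S^{-1}-I\|\le3/7$, so

$$\xi(N,S)\le\frac{g^2n}{N}\Big(-20^2+\frac37\cdot22^2\Big).$$

Since $g^2n/N\to1/100$, the right side is less than $-1$ for large $N$. Theorem 5.1 completes the proof. ∎
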